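\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\drv}{\,\mathrm d}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\smallskip\noindent\textsf{Step #1.}}

\title[Conservatism of quadratic Lyapunov-like functions]{The conservatism of quadratic Lyapunov-like functions under asymptotic switching constraints}
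\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kundu and Chatterjee certify stability of a continuous-time switched linear system from quadratic Lyapunov-like functions and three asymptotic statistics of the switching signal: its frequency $\nu$, its fractions of activation $\eta$, and its transition densities $\rho$. We estimate how far the best certified growth rate of the squared state norm can lie above the true worst-case rate. For irreducible families of matrices of norm at most $L$, in any dimension, and signals whose statistics converge to positive limits, the largest possible gap is
\[
\nu\Bigl[\ln\frac L\nu+H(\rho)-\sum_k\pi_k\ln\ln\Bigl(e+\frac{\pi_k}{\eta_k}\Bigr)+O(1)\Bigr]
\]
once $\nu/L$ is below a threshold depending on $\eta$ and $\rho$. Here $H(\rho)$ is the conditional entropy of the transitions, $\pi$ is the marginal of $\rho$, and the $O(1)$ is bounded by an absolute constant. The upper bound is a dimension-free converse theorem, a form of which holds at every frequency. The lower bound comes from families of Hurwitz matrices.
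\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A \emph{switched linear system} is specified by finitely many matrices $A_k$ and a \emph{switching signal} that says which of them drives the state at each time \cite{Liberzon}. The usual way to show that a class of signals is stabilizing is to attach a quadratic function to each $A_k$. One then balances the decay rates $\lambda_k$ of these functions against the factors $\mu_{k\ell}$ by which they jump at the switches. Hespanha and Morse \cite{HM} did so under an average dwell time. Kundu and Chatterjee \cite{KC} observed that the balance involves only the long-run frequency of switching $\nu$, the fractions of activation $\eta_k$, and the transition densities $\rho_{k\ell}$. When these quantities exist as limits, their condition for stability is
\begin{equation}\label{e:KC}
\nu\sum_{k,\ell}\rho_{k\ell}\ln\mu_{k\ell}-\sum_k\eta_k\lambda_k<0 .
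\end{equation}

We ask how much any criterion based on the same three statistics could gain over \eqref{e:KC}. The gain is measured by the gap between two numbers. The first is the left-hand side of \eqref{e:KC}, minimized over all quadratic functions. The second is the worst growth rate actually produced by a signal with these statistics.

In discrete time such gaps have been studied closely. Relative to the joint spectral radius, quadratic functions lose at most a factor $\sqrt d$ per step in dimension $d$ \cite{AS}, also when an automaton constrains the switching \cite{PEDJ}. They lose at most $\sqrt N$ for $N$ matrices \cite{BN,PJ}. The closest precedent of our work is due to Legat, Parrilo and Jungers \cite{LPJ}, who replace $\ln N$ by the topological entropy of the automaton. They also suggest looking for versions in which the entropy depends on transition probabilities.

In continuous time the holding times range over a continuum, so these counting arguments do not apply directly. Converse theorems for average dwell time produce general norms \cite{DRT}, and quadratic functions are known to be insufficient \cite{DM,MCS}. Discretization estimates such as \cite{MP} assume a dwell time, and involve the size of the matrices in an extremal norm that is not known beforehand. For the transient peak of a single matrix, Li and Zhou \cite{LZ} have found the sharp loss $2(d-1)$, which grows with the dimension. We know of no earlier bound on the gap in \eqref{e:KC} that is independent of the dimension and vanishes with $\nu$.

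We consider irreducible families with $\norm{A_k}\le L$ and signals whose statistics converge to positive limits. We obtain the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item A converse to \eqref{e:KC}. In every dimension and at every frequency, the gap is at most $\nu[\ln(1+L/\nu)+H(\rho)+118]$, where $H(\rho)$ is the conditional entropy of the transitions.
\item Examples showing that both $\ln(L/\nu)$ and $H(\rho)$ are needed, with coefficient one. They exist for every $\eta$ and $\rho$ when $\nu/L$ is small enough, and they consist of Hurwitz matrices.
\item The dependence on $\eta$, which is doubly logarithmic. Once it is included, the upper and lower bounds for small $\nu/L$ differ by an absolute constant per switch.
\end{itemize}

The setting is fixed in \S\ref{s:prelims}, and the result is stated and discussed in \S\ref{s:mainres}. The examples are built in \S\ref{s:example}, and \S\ref{s:conclusion} lists what remains open. Appendix \ref{ap1} proves the auxiliary facts, and Appendix \ref{ap2} proves the upper bound.

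\section{Preliminaries}\label{s:prelims}

Let $\P=\{1,\dots,N\}$ with $N\ge2$, and let $(\P,E)$ be a strongly connected directed graph without loops. Given a family $(A_k)_{k\in\P}$ of real $d\times d$ matrices, we consider
\begin{equation}\label{e:swsys}
\dot x(t)=A_{\sigma(t)}x(t),\qquad t\ge0 .
\end{equation}
The signal $\sigma$ is piecewise constant and right-continuous, and its transitions are edges in $E$. We write $\Phi_\sigma(t)$ for the transition matrix from time $0$ to time $t$, and $\norm\cdot$ for the Euclidean norm and the operator norm it induces.

\subsection{Properties of the family}
The family is \emph{irreducible} if its matrices have no common invariant subspace other than $\{0\}$ and $\R^d$. Irreducible families are dense, because the families that do not generate the full matrix algebra form a proper algebraic set.

\begin{definition}
A \emph{certificate} consists of positive definite quadratic forms $V_k(x)=x^\top P_kx$, numbers $\lambda_k\in\R$, and numbers $\mu_{k\ell}>0$ such that
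\[
V_k(e^{tA_k}x)\le e^{-\lambda_kt}V_k(x),\qquad V_\ell(x)\le\mu_{k\ell}V_k(x)
\]
for all $x\in\R^d$, $t\ge0$, $k\in\P$ and $(k,\ell)\in E$.
\end{definition}

In \cite{KC} the sign of $\lambda_k$ is tied to the stability type of $A_k$. We allow either sign for every $k$. This does not affect the sufficiency of \eqref{e:KC}, and it strengthens our lower bound. Our upper bound refers to this larger class of certificates.

\subsection{Properties of switching signals}
A vector $f\in\R^E$ is \emph{balanced} if $\sum_\ell f_{k\ell}=\sum_\ell f_{\ell k}$ for every $k$. By \emph{statistics} we mean a triple $s=(\nu,\eta,\rho)$ in which $\nu>0$, $\eta$ is a positive probability vector on $\P$, and $\rho$ is a positive balanced probability vector on $E$. Let $N^\sigma_t$ be the number of switches on $]0,t]$, and $N^\sigma_t(k,\ell)$ the number of those that lead from $k$ to $\ell$. The set $\Sigma(s)$ consists of the signals for which, as $t\to+\infty$,
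\[
\frac{N^\sigma_t}{t}\to\nu,\qquad
\frac{\operatorname{meas}\{u\le t:\sigma(u)=k\}}{t}\to\eta_k,\qquad
\frac{N^\sigma_t(k,\ell)}{N^\sigma_t}\to\rho_{k\ell}.
\]
We put $\pi_k\Let\sum_\ell\rho_{k\ell}$ and
\[
\kappa_k\Let e+\frac{\pi_k}{\eta_k},\qquad
H(\rho)\Let\sum_{(k,\ell)\in E}\rho_{k\ell}\ln\frac{\pi_k}{\rho_{k\ell}},\qquad
D(\eta,\rho)\Let\sum_k\pi_k\ln\ln\kappa_k .
\]
Note that
\begin{equation}\label{e:kappa}
\kappa_k>e\qquad\text{and}\qquad\sum_k\eta_k\kappa_k=e+1<4 .
\end{equation}
The \emph{true rate} and the \emph{certified rate} of a family are
\[
\Lambda\Let\sup_{\sigma\in\Sigma(s)}\limsup_{t\to+\infty}\frac{\ln\norm{\Phi_\sigma(t)}^2}{t},\qquad
Q\Let\inf\Bigl\{\nu\sum_{(k,\ell)\in E}\rho_{k\ell}\ln\mu_{k\ell}-\sum_k\eta_k\lambda_k\Bigr\},
\]
where the infimum runs over all certificates.

We shall pass from one to the other through a third number. A \emph{word} $\mathbf w=(k_j,t_j)_{j=1}^n$ is a walk $k_1\to\dots\to k_n$ together with times $t_j\ge0$. Its matrix is $\Phi(\mathbf w)\Let e^{t_nA_{k_n}}\cdots e^{t_1A_{k_1}}$. An \emph{envelope} is a pair $(a,\beta)\in\R^\P\times\R^E$ such that, for some constant $b_0$ and all words,
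\begin{equation}\label{e:env}
\ln\norm{\Phi(\mathbf w)}\le b_0+\sum_{j=1}^{n-1}\beta_{k_jk_{j+1}}+\sum_{j=1}^na_{k_j}t_j .
\end{equation}
Let $\val(a,\beta)\Let\sum\eta_ka_k+\nu\sum\rho_{k\ell}\beta_{k\ell}$, and let $\overline\Lambda$ be twice the infimum of $\val$ over all envelopes.

\begin{fact}\label{f:dual}
The set $\Sigma(s)$ is nonempty, and $-\infty<\Lambda\le\overline\Lambda\le Q$. If the family is irreducible, then $\Lambda=\overline\Lambda$.
\end{fact}

This is a convex duality argument of a kind familiar from the multifractal analysis of matrix products \cite{Feng}, and we claim no novelty for it. A proof is included in Appendix \ref{ap1}.

\section{Main result}\label{s:mainres}

\begin{theorem}\label{t:main}
Let $L>0$, and let $s=(\nu,\eta,\rho)$ be statistics on $(\P,E)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every irreducible family with $\norm{A_k}\le L$, in any dimension, satisfies
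\begin{equation}\label{e:upper}
0\le Q-\Lambda\le\nu\Bigl[\sum_k\pi_k\ln\Bigl(1+\frac{L}{\nu\ln\kappa_k}\Bigr)+H(\rho)+118\Bigr].
\end{equation}
\item There are $\nu_0,d_0>0$, depending only on $\eta$ and $\rho$, with the following property. If $\nu\le\nu_0L$, then some irreducible family of Hurwitz matrices with $\norm{A_k}\le L$, in dimension at most $d_0L/\nu$, satisfies
\[
Q=0\qquad\text{and}\qquad
\Lambda\le-\nu\Bigl[\ln\frac L\nu+H(\rho)-D(\eta,\rho)-45\Bigr].
\]
\end{enumerate}
Consequently, let $\Delta$ be the supremum of $Q-\Lambda$ over the irreducible families of all dimensions with $\norm{A_k}\le L$. If $\nu/L\le\min\{\nu_0,\min_k1/\ln\kappa_k\}$, then
\begin{equation}\label{e:sharp}
\Bigl|\frac\Delta\nu-\Bigl(\ln\frac L\nu+H(\rho)-D(\eta,\rho)\Bigr)\Bigr|\le120 .
\end{equation}
\end{theorem}

Part (a) is proved in Appendix \ref{ap2} and part (b) in \S\ref{s:example}. They give \eqref{e:sharp} because $\ln(1+x)\le\ln x+\ln2$ for $x\ge1$.

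\begin{remark}
Since $\ln\kappa_k>1$, part (a) is a converse to \eqref{e:KC}: an irreducible family with
\[
\Lambda<-\nu\bigl[\ln(1+L/\nu)+H(\rho)+118\bigr]
\]
has a certificate satisfying \eqref{e:KC}. No criterion that sees the signal only through $(\nu,\eta,\rho)$ can improve the certified rate by more than this margin, whatever Lyapunov functions it uses. For the families in part (b), on the other hand, \eqref{e:KC} fails for every certificate. Yet under every signal in $\Sigma(s)$ their state shrinks, in the long run, by a factor $O(\sqrt{\nu/L})$ per switch.
\end{remark}

\begin{remark}
Each of the three statistics of \cite{KC} contributes one term to \eqref{e:sharp}. The term $H(\rho)$ is the information needed to name the next system. The term $\ln(L/\nu)$ is the information needed to name a holding time of order $1/\nu$ at resolution $1/L$.

The third term is less expected. The mean holding time of system $k$ is $\eta_k/(\nu\pi_k)$, so the same count suggests subtracting the relative entropy $\sum\pi_k\ln(\pi_k/\eta_k)$. The true correction $D$ can be exponentially smaller. In \S\ref{s:example}, the response of a briefly active system can oscillate much faster than $L$. Its amplitude is then exponentially small, and the other systems restore it.
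\end{remark}

\begin{remark}
Irreducibility cannot be dropped from part (a). For $A_1=-A_2=\operatorname{diag}(1,-1)$ and $\eta=(\frac12,\frac12)$, one has $\Lambda=0$ and $Q=2$ at every frequency. Appendix \ref{ap2} shows, however, that \eqref{e:upper} holds for all families if $\Lambda$ is replaced by $\overline\Lambda$.
\end{remark}

\begin{remark}
In our normalization, the discrete-time bound of \cite[Theorem 2]{LPJ} for quadratic functions is a loss per step equal to the topological entropy of the graph. That entropy is the supremum of $H(\rho)$ over $\rho$, and it vanishes for two systems that alternate. In continuous time, two alternating systems can already lose $\ln(L/\nu)-O(1)$ per switch.
\end{remark}

\begin{remark}\label{r:adt}
The lower bound does not depend on admitting signals beyond the average dwell time regime. When $\eta=\pi$, the families of part (b) decay at the stated rate uniformly over all signals with average dwell time $1/\nu$ and any fixed chatter bound; see the end of \S\ref{s:example}. The classical test of \cite{HM} with quadratic functions is a special case of \eqref{e:KC}, so it fails for these families too.
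\end{remark}

\section{Example}\label{s:example}

This section proves Theorem \ref{t:main}(b). Multiplying $A_k$, $L$ and $\nu$ by a positive constant multiplies $Q$ and $\Lambda$ by that constant. We may therefore take $L=2$.

A switching signal chooses one holding time and one transition at a time, whereas a quadratic estimate also controls signed sums over many choices. We build a family for which such sums add up without cancellation. For the holding times we use Rudin--Shapiro signs \cite{Rudin}, in the manner of the classical tests based on von Neumann's inequality. For the transitions we use rank-one pieces of a Hadamard matrix, in the spirit of the discrete-time lower bound of \cite{AS}. The following four facts are proved in Appendix \ref{ap1}.

\begin{fact}\label{f:RS}
For each power of two $m$ there are signs $\varsigma_0,\dots,\varsigma_{m-1}$ such that every linear map $S$ of a Euclidean space satisfies $\norm{\sum_i\varsigma_iS^i}\le\sqrt{2m}\,\max\{1,\norm S\}^{m-1}$.
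\end{fact}

\begin{fact}\label{f:poly}
Let $q\ge100$ be an integer, and let $m$ be the power of two with $q/200<m\le q/100$. For $0\le i<m$ put $\tau_i^-\Let3q-100(m-i)$ and $\tau_i^+\Let3q+100i$. There is a real polynomial $p_q$, containing only powers $t^j$ with $q\le j\le6q$, such that
\[
\abs{p_q(t)}\le e^t\ \ (t\ge0),\qquad
\abs{p_q^{(j)}(0)}\le e^{11q}\ \ (j\ge0),\qquad
\varsigma_ie^{-\tau_i^\pm}p_q(\tau_i^\pm)\ge\tfrac1{12}.
\]
\end{fact}

\begin{fact}\label{f:walks}
Every neighbourhood of $\rho$ contains distinct positive balanced probability vectors $\rho^1,\dots,\rho^r$ whose convex hull contains $\rho$ and which have the following property. For some $n\ge2$ and some power of two $K\ge e^{n(H(\rho)-1)}$, there is for each $i$ a set $W_i$ of $K$ closed walks $1=w_1\to\dots\to w_n\to1$, each of which uses every edge $(k,\ell)$ exactly $n\rho^i_{k\ell}$ times.
\end{fact}

Here $K=1$ is allowed.

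\begin{fact}\label{f:spec}
For all $r,B\ge1$ there is $\eps>0$ with the following property. Let $\widehat\T$ be an operator on a finite-dimensional complex normed space, with rank at most $r$, norm at most $B$, and $1$ as an eigenvalue. Then every operator within distance $\eps$ of $\widehat\T$ has spectral radius at least $1/2$.
\end{fact}

\subsection{The systems}
Put
\[
\alpha_k\Let\frac{e^{-25}\kappa_k}{\ln\kappa_k},\qquad
\zeta_k\Let\frac{\alpha_k\eta_k}{\pi_k}(2\ln\kappa_k-3).
\]
By \eqref{e:kappa} and $\kappa_k/\ln\kappa_k\ge e$, we have $\sum\pi_k\zeta_k\le e^{-25}(2(e+1)-3e)<0$. Apply Fact \ref{f:walks} with a neighbourhood so small that
\begin{equation}\label{e:neg}
\sum_{(k,\ell)\in E}\rho^i_{k\ell}\,\zeta_k<0\qquad\text{for every }i .
\end{equation}
The sets $W_i$ are disjoint; let $W$ be their union. Let $U$ be a block diagonal orthogonal matrix on $\R^W$, with one block for each $W_i$, whose entries within the blocks are $\pm K^{-1/2}$.

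The elements of $\C\Let W\times\{1,\dots,n\}$ are called \emph{cells}. The cell $c=(w,j)$ lies in \emph{layer} $j$ and has \emph{label} $k(c)\Let w_j$. We identify $\R^W$ with the first layer of $\R^\C$. Let $\Pi_k$ be the coordinate projection of $\R^\C$ onto the cells with label $k$. Define an orthogonal matrix $Z$ on the standard basis by
\[
Z\mathbf e_{(w,j)}=\mathbf e_{(w,j+1)}\quad(j<n),\qquad Z\mathbf e_{(w,n)}=U\mathbf e_w .
\]
Since the graph has no loops, $\Pi_kZ\Pi_k=0$. On the first layer,
\begin{equation}\label{e:block}
Z\Pi_{k_n}\cdots Z\Pi_{k_1}=
\begin{cases}U\mathbf e_w\mathbf e_w^\top&\text{if }(k_1,\dots,k_n)=w\in W,\\0&\text{otherwise.}\end{cases}
\end{equation}

Fix a large number $M$. The two requirements placed on it below involve only $n$, $K$ and $\abs\C$, so $M$ does not depend on $\nu$. Put
\[
T_k\Let\frac{\eta_k}{\nu\pi_k},\qquad q_k\Let\Bigl\lfloor\frac{\alpha_kT_k}3\Bigr\rfloor,\qquad
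a_k\Let\frac{3q_k}{T_k}\le\alpha_k,\qquad g_k(t)\Let p_{q_k}(a_kt).
\]
We take $\nu$ so small that every $q_k\ge200\cdot576$. Let $m_k$ be the power of two attached to $q_k$ in Fact \ref{f:poly}. Then $m_k>576$ and $m_k\ge\alpha_kT_k/1200$. Since $\kappa_kT_k\ge1/\nu$, it follows that
\begin{equation}\label{e:m}
\sum_k\pi_k\ln m_k\ge\ln(1/\nu)-D(\eta,\rho)-33 .
\end{equation}

The state space $\X$ consists of the tuples $x=(x_c)_{c\in\C}$ in which $x_c$ is a real polynomial of degree at most $6q_{k(c)}$. Its dimension is $O(1/\nu)$ for fixed $\eta$ and $\rho$. Let $\partial_k$ differentiate the polynomials with label $k$ and annihilate the others. Define $O:\X\to\R^\C$ and $G:\R^\C\to\X$ by $(Ox)_c=x_c(0)$ and $(Gy)_c=y_c\,g_{k(c)}$. Our basic family is
\[
A_k^0\Let(I+MJ)\,\partial_k,\qquad\text{where } J\Let GZO .
\]
From $\Pi_kZ\Pi_k=0$ we get $\partial_kJ\partial_k=0$. Hence $(A^0_k)^j=(I+MJ)\partial_k^j$ for $j\ge1$. So $A_k^0$ is nilpotent, and
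\begin{equation}\label{e:flow}
e^{tA^0_k}=e^{t\partial_k}+MJ(e^{t\partial_k}-I).
\end{equation}

We now choose a Euclidean norm on $\X$ for which $\norm{A^0_k}\le1$. Let $\Gamma_k^2\Let\sum_j4^j\abs{g_k^{(j)}(0)}^2$. By Fact \ref{f:poly} and $a_k\le e^{-25}\kappa_k$,
\[
\Gamma_k\le e^{11q_k}\sum_{j=q_k}^{6q_k}(2a_k)^j\le\bigl(e^{16}a_k\max\{1,a_k\}^5\bigr)^{q_k}\le\bigl(e^{-9}\kappa_k^6\bigr)^{q_k}.
\]
Thus $\limsup_{\nu\to0}\nu\ln\Gamma_k\le\zeta_k$. By \eqref{e:neg}, for all sufficiently small $\nu$,
\begin{equation}\label{e:gain}
\prod_{j=1}^nM\Gamma_{w_j}\le1\qquad\text{for every }w\in W .
\end{equation}
This is our last requirement on $\nu$. Put $\varpi_{(w,j)}\Let\prod_{i\le j}(M\Gamma_{w_i})^{-1}$ for $j<n$, put $\varpi_{(w,n)}\Let1$, and define
\[
\norm x^2\Let\sum_{c\in\C}\varpi_c^2\sum_j4^j\abs{x_c^{(j)}(0)}^2 .
\]
Then $\norm{\partial_k}\le\frac12$, and
\[
\norm{MJx}^2=\sum_c(M\Gamma_{k(c)}\varpi_c)^2\abs{(ZOx)_c}^2 .
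\]
The factor $M\Gamma_{k(c)}\varpi_c$ equals $1$ in the first layer. For $c=(w,j)$ with $j>1$ it is at most $\varpi_{(w,j-1)}$; the case $j=n$ is \eqref{e:gain}. Since $U$ is orthogonal, $\norm{MJx}^2\le\sum_c\varpi_c^2\abs{x_c(0)}^2\le\norm x^2$. Therefore $\norm{A_k^0}\le1$.

Finally, let $(A_k)$ be an irreducible family with $\norm{A_k}\le1$ that is sufficiently close to $(A_k^0)$. The required closeness may depend on $\nu$ and is specified below.

\subsection{The switching signals}
We first bound the growth under every signal. Consider the auxiliary norm
\[
\abs x_*^2\Let\sum_c\sup_{t\ge0}\bigl|e^{-a_{k(c)}t}x_c(t)\bigr|^2 .
\]
This norm, and the estimates that use it, extend to complex coefficients. With the Euclidean norm on $\R^\C$, the maps $O$ and $G$ have norm at most $1$, and $\abs{e^{t\partial_k}}_*\le e^{a_kt}$. Put
\[
\Psi^0_k(t)\Let M^{-1}e^{-a_kt}e^{tA^0_k},\qquad Y_k(t)\Let e^{-a_kt}J(e^{t\partial_k}-I).
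\]
By \eqref{e:flow} and $g_k(0)=0$, for all $t\ge0$,
\begin{equation}\label{e:Y}
\abs{Y_k(t)}_*\le2,\qquad\abs{\Psi^0_k(t)-Y_k(t)}_*\le\frac1M,\qquad Y_k(t)G=e^{-a_kt}g_k(t)\,GZ\Pi_k .
\end{equation}

Let $\vartheta\Let K^{-1/(2n)}$. A product of $l$ factors $Z\Pi_k$ maps distinct layers into distinct layers, so its norm is attained on one layer. From there it reaches the first layer in fewer than $n$ steps, and then runs through at least $l/n-2$ complete blocks \eqref{e:block}. Each pair of consecutive blocks contributes an entry of $U$. Hence the product has norm at most $K^{3/2}\vartheta^l$.

Each $Y_k(t)$ is $G$ composed with a map of norm at most $2$, and $\abs{e^{-a_kt}g_k(t)}\le1$. By \eqref{e:Y}, a product of $l$ factors $Y_k(t)$ therefore has norm at most $2K^2\vartheta^l$. Choose $l$ with $2^l\ge4K^2$. Our first requirement on $M$ is $l3^l/M\le\vartheta^l$. Then every product of $l$ factors $\Psi_k^0(t)$ has norm at most
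\[
2K^2\vartheta^l+l3^l/M\le(2\vartheta)^l .
\]
Consequently the supremum of $(2\vartheta)^{-j}\abs{\Psi^0_{k_j}(t_j)\cdots\Psi^0_{k_1}(t_1)x}_*$, over all $j\ge0$ and all indices and times, is finite. It defines a norm $\abs x_{**}$ in which $\abs{e^{tA_k^0}}_{**}\le2M\vartheta e^{a_kt}$. By Gr\"onwall's inequality, if $A_k$ is close enough to $A_k^0$, then
\begin{equation}\label{e:allsignals}
\abs{e^{tA_k}}_{**}\le2M\vartheta\,e^{(a_k+\nu/2)t}\qquad(t\ge0).
\end{equation}
This gives an envelope. Since $\ln K\ge n(H(\rho)-1)$, we obtain
\begin{equation}\label{e:Lam}
\Lambda\le2\sum_k\eta_ka_k+\nu\bigl[2\ln M-H(\rho)+2+\ln4\bigr].
\end{equation}

\subsection{The verification}
We now bound $Q$ from below. Put $\Psi_k(t)\Let M^{-1}e^{-a_kt}e^{tA_k}$. With the signs and nodes belonging to $q_k$, define
\[
c_k^\pm\Let\sum_{i<m_k}\varsigma_ie^{-\tau_i^\pm}p_{q_k}(\tau_i^\pm)\ge\frac{m_k}{12},\qquad
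R_k^\pm\Let\frac1{c_k^\pm}\sum_{i<m_k}\varsigma_i\Psi_k(\tau_i^\pm/a_k).
\]
Define $\widehat R_k^\pm$ in the same way with $Y_k$ in place of $\Psi_k$. Its range lies in that of $G$. By \eqref{e:Y}, if $A_k$ is close enough to $A_k^0$, then
\begin{equation}\label{e:R}
\abs{\widehat R_k^\pm}_*\le24,\qquad\abs{R_k^\pm-\widehat R_k^\pm}_*\le\frac{13}M,\qquad\widehat R_k^\pm G=GZ\Pi_k .
\end{equation}

Take any certificate for $(A_k)$, and write $\norm\cdot_k$ for the operator norm induced by $V_k^{1/2}$. With $\chi_k\Let-\lambda_k/2-a_k$, we have $\norm{M\Psi_k(t)}_k\le e^{\chi_kt}$. Let $R_k\Let R_k^-$ if $\chi_k\ge0$ and $R_k\Let R_k^+$ otherwise, and choose $\widehat R_k$ accordingly. The times $\tau_i^-/a_k$ are less than $T_k$, and $\tau_0^+/a_k=T_k$. In both cases Fact \ref{f:RS}, applied to $S=M\Psi_k(100/a_k)$, gives
\[
\norm{R_k}_k\le\frac{12\sqrt2}{M\sqrt{m_k}}\,e^{\chi_kT_k}.
\]

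Fix one of the sets $W_i$. For $w\in W_i$ put $R_w\Let R_{w_n}\cdots R_{w_1}$. The jump inequalities along $w$ give $\norm{R_w}_1\le\Theta$, where
\begin{equation}\label{e:Theta}
\ln\Theta^2\Let n\sum_{(k,\ell)\in E}\rho^i_{k\ell}\Bigl(\ln\mu_{k\ell}-(\lambda_k+2a_k)T_k+\ln\frac{288}{M^2m_k}\Bigr).
\end{equation}
Define an operator $\T$ on $\X^{W_i}$ by
\[
(\T x)_{w'}\Let\sum_{w\in W_i}U_{w'w}R_wx_w .
\]
Since $V_1$ is quadratic and $U$ is orthogonal,
\[
\sum_wV_1((\T x)_w)=\sum_wV_1(R_wx_w)\le\Theta^2\sum_wV_1(x_w).
\]
So the spectral radius of $\T$ is at most $\Theta$.

Define $\widehat R_w$ and $\widehat\T$ in the same way from the $\widehat R_k$. By \eqref{e:block} and \eqref{e:R}, $\widehat R_wG\mathbf e_w=GU\mathbf e_w$. The nonzero vector $(G\mathbf e_w)_{w\in W_i}$ is therefore fixed by $\widehat\T$, because
\[
\sum_wU_{w'w}\,GU\mathbf e_w=GUU^\top\mathbf e_{w'}=G\mathbf e_{w'} .
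\]
The rank of $\widehat\T$ is at most $K\abs\C$. In the norm $\max_w\abs{x_w}_*$, its norm is at most $24^n\sqrt K$. For $M\ge13$, its distance from $\T$ is at most $13n25^n\sqrt K/M$. Our second requirement on $M$ is that $M\ge13$ and that this last bound be small enough for Fact \ref{f:spec}. We conclude that $\Theta\ge\frac12$.

As $n\ge2$, the sum in \eqref{e:Theta} is at least $-\ln2$ for every $i$. By linearity the same holds with $\rho$ in place of $\rho^i$. Multiply by $\nu$, use $\nu\pi_kT_k=\eta_k$, and take the infimum over certificates:
\begin{equation}\label{e:Q}
Q\ge2\sum_k\eta_ka_k+\nu\Bigl[2\ln M+\sum_k\pi_k\ln m_k-\ln576\Bigr].
\end{equation}
Together, \eqref{e:m}, \eqref{e:Lam} and \eqref{e:Q} yield
\[
Q-\Lambda\ge\nu\bigl[\ln(2/\nu)+H(\rho)-D(\eta,\rho)-45\bigr].
\]

It remains to shift the family. By \eqref{e:Q} we have $Q\ge2\sum\eta_ka_k>0$, and the choice $P_k=I$ gives $Q\le2$. The $A_k^0$ are nilpotent, so we may also require that the spectral radii of the $A_k$ be less than $\sum\eta_ka_k$. The matrices $A_k-\frac Q2I$ are then Hurwitz, have norm at most $2$, and form an irreducible family. The shift lowers both rates by $Q$. This proves Theorem \ref{t:main}(b).

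If $\eta=\pi$, all the $a_k$ coincide. Since $2M\vartheta\ge1$, the estimate \eqref{e:allsignals} then yields the rate in \eqref{e:Lam} uniformly over all signals with $N_t^\sigma\le N_0+\nu t$. This proves Remark \ref{r:adt}.

\section{Concluding remarks}\label{s:conclusion}

For irreducible families of bounded norm and small $\nu/L$, Theorem \ref{t:main} gives the worst-case conservatism of \eqref{e:KC} up to an absolute constant per switch. Our constants are large and the threshold $\nu_0$ is very small, so the result describes scaling and is not meant for numerical use. We do not know whether $\Delta/\nu-\ln(L/\nu)$ converges as $\nu\to0$. We also have no matching lower bound when $\nu$ is comparable to $L$.

\appendix

\section{}\label{ap1}

Here we prove the facts stated in \S\ref{s:prelims} and \S\ref{s:example}.

\begin{proof}[Proof of Fact \ref{f:dual}]
A certificate gives the envelope $(-\lambda_k/2,\frac12\ln\mu_{k\ell})$, so $\overline\Lambda\le Q$. Applying \eqref{e:env} along a signal in $\Sigma(s)$ gives $\Lambda\le\overline\Lambda$. Step 3 below, applied to a scalar family, shows that $\Sigma(s)$ is nonempty. Hence $\Lambda\ge-2\max_k\norm{A_k}$. Assume from now on that the family is irreducible.

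\step1 Call a word \emph{closed} if $k_1=1$ and $(k_n,1)\in E$. Its \emph{signature} $v(\mathbf w)$ lists the time spent in each system and the number of uses of each edge, the closing edge included. Signatures lie in the cone $\mathcal K$ of nonnegative vectors of the space $\R^\P\times\{\text{balanced vectors}\}$. The point $v_*\Let(\eta,\nu\rho)$ is interior to $\mathcal K$.

The matrices of closed words span an algebra. It contains every $e^{tA_k}$, since zero times are allowed, and hence every $A_k$. By continuity it is spanned by the matrices of a finite set $\mathcal F$ of closed words with positive times. If $X$ and $Y$ are nonzero matrices, irreducibility gives $Y\Phi(\mathbf f)X\ne0$ for some $\mathbf f\in\mathcal F$. By compactness there is $c_0>0$ with
\[
\max_{\mathbf f\in\mathcal F}\norm{Y\Phi(\mathbf f)X}\ge c_0\norm Y\norm X\qquad\text{for all }X,Y .
\]
So closed words can be \emph{joined} one after another by inserting elements of $\mathcal F$. Each junction adds $O(1)$ to the sum of the signatures, and loses at most $O(1)$ from the sum of the logarithms of the norms.

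\step2 Let $\mathcal R$ be the set of limits of sequences $\eps_i\,(v(\mathbf w_i),y_i)$, where $\eps_i\downarrow0$, the $\mathbf w_i$ are closed, and $y_i\le\ln\norm{\Phi(\mathbf w_i)}$. It is a closed cone. It is also closed under addition. Indeed, given two such sequences, join $\lfloor R\eps_i\rfloor$ copies of $\mathbf w_i$ and $\lfloor R\eps_i'\rfloor$ copies of $\mathbf w_i'$, divide by $R$, and let first $R$ and then $i$ tend to infinity.

By Euler's theorem, every positive balanced integer vector counts the edges of a closed walk. Also $\bigl|\ln\norm{\Phi(\mathbf w)}\bigr|\le\max_k\norm{A_k}\,\abs{v(\mathbf w)}_1$. It follows that $f(v)\Let\max\{y:(v,y)\in\mathcal R\}$ is finite, concave and positively homogeneous on all of $\mathcal K$. So there is a linear functional $\xi$ with $\xi\ge f$ on $\mathcal K$ and $\xi(v_*)=f(v_*)$.

For $\eps>0$, the quantity $\ln\norm{\Phi(\mathbf w)}-\xi(v(\mathbf w))-\eps\abs{v(\mathbf w)}_1$ is bounded above over closed words. Otherwise, normalizing a sequence of words by $\abs{v(\mathbf w)}_1\to\infty$ would give a point $v$ with $f(v)\ge\xi(v)+\eps$. Every word becomes closed after adding boundedly many steps of zero duration. So $\xi+\eps\abs\cdot_1$, which is linear on $\mathcal K$, defines an envelope. Hence $\overline\Lambda\le2f(v_*)$.

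\step3 Choose $\eps_i$ and $\mathbf w_i$ representing the point $(v_*,f(v_*))$ of $\mathcal R$. After a small perturbation, all their times are positive. Join $r_1$ copies of $\mathbf w_1$, then $r_2$ copies of $\mathbf w_2$, and so on, where $r_i/\eps_i\ge i/\eps_{i+1}$. The junctions and the word currently being read are negligible compared with the elapsed time. The resulting signal therefore lies in $\Sigma(s)$, and it shows that $\Lambda\ge2f(v_*)$.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:RS}]
Following \cite{Rudin}, let $f_0=g_0=1$, $f_{j+1}=f_j+z^{2^j}g_j$ and $g_{j+1}=f_j-z^{2^j}g_j$. For $m=2^j$, take the coefficients of $f_j$. By the parallelogram law, the numbers $u_j\Let\norm{f_j(S)x}^2+\norm{g_j(S)x}^2$ satisfy $u_0=2\norm x^2$ and $u_{j+1}\le2\max\{1,\norm S\}^{2^{j+1}}u_j$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:poly}]
The $2m$ nodes lie in $[2q,4q]$ and are spaced by $100$. To each node $\tau=\tau_i^\pm$ attach the two angles $\arccos(\tau/(10q))$ and $-\arccos(\tau/(10q))$, both with the sign $\varsigma_i$. These $4m$ angles are at least $10/q$ apart on the circle. The normalized Fej\'er kernel
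\[
\mathsf F(\theta)\Let\Bigl(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Bigr)^2
\]
has degree $q-1$. It satisfies $\mathsf F(0)=1$, and $0\le\mathsf F(\theta)\le\min\{1,\pi^2/(q\theta)^2\}$ for $\abs\theta\le\pi$. The signed sum of its translates to our angles is even, so it equals $\psi(\cos\theta)$ for a real polynomial $\psi$ of degree less than $q$. Since $2\sum_{j\ge1}\pi^2/(100j^2)<\frac12$,
\[
\abs\psi\le3\ \text{ on }[-1,1],\qquad\varsigma_i\,\psi\bigl(\tau_i^\pm/(10q)\bigr)\ge\tfrac12 .
\]
By Bernstein's lemma \cite{Ransford}, a polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm\abs{z\pm\sqrt{z^2-1}}^q$ at every complex $z$. Hence $\abs{\psi(z)}\le3(e\abs z)^q$ for $\abs z\ge1$. Put
\[
\varphi(t)\Let\sum_{j=q}^{5q}\frac{t^j}{j!},\qquad p_q(t)\Let\tfrac13\,\psi\bigl(t/(10q)\bigr)\,\varphi(t).
\]

Clearly $\abs{p_q(t)}\le e^t$ on $[0,10q]$. For $t=10qx$ with $x\ge1$, the bound $\varphi(t)\le2^{5q}e^{t/2}$ gives $e^{-t}\abs{p_q(t)}\le(32e\,xe^{-5x})^q\le1$.

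On the circle $\abs t=10q$ we have $\abs{p_q}\le e^{11q}$. Cauchy's estimate gives $\abs{p_q^{(j)}(0)}\le j!\,(10q)^{-j}e^{11q}\le e^{11q}$ for $j\le6q$.

Finally, $e^{-t}\varphi(t)$ is the probability that a Poisson variable with mean $t$ lies in $[q,5q]$. For $t\in[2q,4q]$ it is at least $1-4/q\ge\frac12$, by Chebyshev's inequality. This gives the bound $\frac1{12}$ at the nodes.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:walks}]
The balanced probability vectors form a rational polytope with $\rho$ in its relative interior. Take for the $\rho^i$ the vertices of a small rational simplex around $\rho$, so that $H(\rho^i)\ge H(\rho)-\frac12$. Let $n$ be a large multiple of their common denominator.

By the BEST theorem \cite{BEST}, a connected balanced directed multigraph with out-degrees $d_k$ has at least $\prod_k(d_k-1)!$ Eulerian circuits. Apply this with $n\rho^i_{k\ell}$ parallel copies of each edge, and then forget the distinction between the copies. By Stirling's formula, the number of closed walks of the required kind is at least
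\[
\frac{\prod_k(d_k-1)!}{\prod_{(k,\ell)}(n\rho^i_{k\ell})!}=\exp\bigl(nH(\rho^i)-O(\ln n)\bigr).
\]
It is also at least one. For large $n$ we may therefore take for $K$ the least of $1,2,4,\dots$ that is at least $e^{n(H(\rho)-1)}$.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:spec}]
We may assume that $r$ is an integer. The minimal polynomial $f$ of $\widehat\T$ has degree at most $r+1$, and its roots have modulus at most $B$. One of the $r+2$ circles $\abs{z-1}=j/(2r+4)$, $1\le j\le r+2$, has distance at least $1/(4r+8)$ from all the roots. On that circle
\[
(z-\widehat\T)^{-1}=\frac{f_z(\widehat\T)}{f(z)},\qquad\text{where } f_z(x)\Let\frac{f(z)-f(x)}{z-x}.
\]
So the resolvent is bounded there by a constant $C$ that depends only on $r$ and $B$. Take $\eps<1/C$, and let $\T$ be within $\eps$ of $\widehat\T$. No operator on the segment from $\widehat\T$ to $\T$ has an eigenvalue on the circle. By continuity of the eigenvalues, $\T$ has one inside it.
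\end{proof}

\section{}\label{ap2}

\begin{proof}[Proof of Theorem \ref{t:main}\textup{(a)}]
By Fact \ref{f:dual}, it suffices to prove \eqref{e:upper} with $\overline\Lambda$ in place of $\Lambda$. Irreducibility is not needed for this. We extend a nearly optimal envelope to complex holding times, deduce bounds on finite differences, and assemble these differences into quadratic forms.

Replace each $A_k$ by $A_k+LI$, which adds $2L$ to both $Q$ and $\overline\Lambda$. Now $\norm{A_k}\le2L$ and all eigenvalues have nonnegative real part, so every envelope has $a_k\ge0$. Fix an envelope with
\begin{equation}\label{e:nearopt}
2\val(a,\beta)\le\overline\Lambda+2\nu ,
\end{equation}
and put
\[
\delta\Let\frac\nu{2L+\nu},\qquad\omega_k\Let\min\Bigl\{\frac{\ln\kappa_k}2,\frac1\delta\Bigr\},\qquad
\eps_k\Let\delta\omega_k,\qquad\gamma_k\Let\nu\kappa_k+a_k\eps_k .
\]
Thus $0<\eps_k\le1$, $e^{2\omega_k}\le\kappa_k$ and $\gamma_k\ge e\nu$. For a walk $k_1\to\dots\to k_n$ we write
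\[
b\Let b_0+\sum_{j<n}\beta_{k_jk_{j+1}},\qquad F(z)\Let e^{z_nA_{k_n}}\cdots e^{z_1A_{k_1}}\quad(z\in\mathbb C^n).
\]
Taking all times equal to zero in \eqref{e:env} shows that $b\ge0$.

\step1 \emph{An estimate on a strip.} For each $j$, let $z_j(\zeta)=\sum_\omega c_{j\omega}e^{\ii\omega\zeta}$ be a finite sum with real frequencies that is nonnegative for real $\zeta$. Its Poisson integral in the upper half-plane is
\[
\tilde z_j(\zeta)=\sum_\omega c_{j\omega}e^{\ii\omega\re\zeta-\abs\omega\im\zeta}\ge0 .
\]
Let $m_j\Let\sup_{\im\zeta=1}\abs{z_j(\zeta)}$. We claim that
\begin{equation}\label{e:strip}
\ln\norm{F(z(\ii\delta))}\le b+\sum_j\bigl(a_{k_j}\tilde z_j(\ii\delta)+\nu m_j\bigr).
\end{equation}
Indeed, the function
\[
\ln\norm{F(z(\zeta))}-b-\sum_ja_{k_j}\tilde z_j(\zeta)-2L\im\zeta\sum_jm_j
\]
is continuous and bounded above on the strip $0\le\im\zeta\le1$, and subharmonic inside it. It is nonpositive on the lower edge by \eqref{e:env}. It is nonpositive on the upper edge because $\norm{F(z)}\le\exp(2L\sum\abs{z_j})$. By the Phragm\'en--Lindel\"of principle \cite{Ransford}, it is nonpositive throughout. Since $2L\delta\le\nu$, this proves \eqref{e:strip}.

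\step2 \emph{The rates $a_k$ are not too large.} Given $t_j\ge0$, write $k=k_j$ and take
\[
z_j(\zeta)=t_j\,\frac{1+\cos\omega_k\zeta}{1+\cosh\eps_k}.
\]
Then $z_j(\ii\delta)=t_j$, $m_j\le\kappa_kt_j$, and $\tilde z_j(\ii\delta)\le t_j(1+e^{-\eps_k})/2\le t_j(1-\eps_k/4)$. By \eqref{e:strip}, replacing each $a_k$ by $a_k-a_k\eps_k/4+\nu\kappa_k$ gives another envelope. By \eqref{e:nearopt}, its value is at least $\val(a,\beta)-\nu$. With \eqref{e:kappa} this gives $\sum\eta_ka_k\eps_k\le20\nu$, and so
\begin{equation}\label{e:gamma}
\sum_k\eta_k\gamma_k\le24\nu .
\end{equation}

\step3 \emph{Complex holding times.} Put $B_k\Let A_k-a_kI$ and $r_k\Let\eps_k/\sqrt{\gamma_k}$. We claim that
\begin{equation}\label{e:complex}
\norm{e^{u_n^2B_{k_n}}\cdots e^{u_1^2B_{k_1}}}\le e^b\prod_je^{2\nu(\re u_j)^2+2}\qquad\text{if }\abs{\im u_j}\le r_{k_j}\text{ for all }j.
\end{equation}
For a given $j$, write $u_j=x+\ii y$ and omit the index $k_j$. Take
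\[
z_j(\zeta)=(x+c\sin\omega\zeta)^2,\qquad c\Let y/\sinh\eps .
\]
Then $c^2\le1/\gamma$, $z_j(\ii\delta)=u_j^2$, and
\[
\tilde z_j(\ii\delta)=x^2+\tfrac12c^2(1-e^{-2\eps})\le x^2+\eps/\gamma,\qquad m_j\le2x^2+2\kappa/\gamma .
\]
Passing from $A$ to $B$ adds $-a\re u_j^2=-ax^2+ay^2\le-ax^2+a\eps/\gamma$ to the logarithm of the norm. In view of \eqref{e:strip}, the index $j$ contributes in total at most $2\nu x^2+2(a\eps+\nu\kappa)/\gamma=2\nu x^2+2$. This proves \eqref{e:complex}.

\step4 \emph{Finite differences.} For $i\ge0$ let $h_{k,i}\Let2^{-i}\eps_k/\gamma_k$. For $t>0$ put $X_{k,0}(t)\Let e^{tB_k}$ and $\chi_{k,0}(t)\Let1$. For $i\ge1$ put
\[
X_{k,i}(t)\Let e^{(t+h_{k,i})B_k}-e^{tB_k},\qquad\chi_{k,i}(t)\Let\min\bigl\{1,2^{-i}(\gamma_kt)^{-1/2}\bigr\}.
\]
We claim that
\begin{equation}\label{e:diff}
\norm{X_{k_n,i_n}(t_n)\cdots X_{k_1,i_1}(t_1)}\le e^b\prod_je^{4\nu t_j+4}\,\chi_{k_j,i_j}(t_j).
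\end{equation}
By \eqref{e:complex}, it suffices to write $X_{k,i}(t)=\int e^{u^2B_k}\drv\mathsf m(u)$ with a complex measure $\mathsf m$ on $\{\abs{\im u}\le r_k\}$ such that
\[
\int e^{2\nu(\re u)^2+2}\drv\abs{\mathsf m}(u)\le e^{4\nu t+4}\chi_{k,i}(t).
\]
Write $h=h_{k,i}$, $u'=\sqrt t$ and $u''=\sqrt{t+h}$. If $\chi_{k,i}(t)=1$, point masses at $u'$ and (for $i\ge1$) at $u''$ suffice, because $\nu h\le1/e$. Otherwise $\chi_{k,i}(t)=h/(r_k\sqrt t)<1$, and so $u''-u'\le h/(2\sqrt t)\le r_k/2$. Cauchy's formula then provides
\[
\drv\mathsf m(u)=\frac{(u''-u')\drv u}{2\pi\ii\,(u-u')(u-u'')}\qquad\text{on the circle }\abs{u-u'}=r_k .
\]
Its total variation is at most $2(u''-u')/r_k\le\chi_{k,i}(t)$. On the circle, $2\nu(\re u)^2\le4\nu t+4\nu r_k^2\le4\nu t+2$. This proves \eqref{e:diff}.

\step5 \emph{Quadratic forms for one holding interval.} For symmetric $R$ define
\[
\G_k(R)\Let4e^4\sum_{i\ge0}\frac{2^{i/2}}{h_{k,i}}\int_0^\infty e^{-4\gamma_kt}X_{k,i}(t)^\top R\,X_{k,i}(t)\drv t .
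\]
Since $8\nu\le3\gamma_k$, $\min\{1,y\}\le y^{7/8}$ and $\Gamma(1/8)<8$, we have for every $i\ge0$
\[
\int_0^\infty e^{-4\gamma_kt+8\nu t}\chi_{k,i}(t)^2\drv t\le\frac{8\cdot2^{-7i/4}}{\gamma_k}.
\]
Also $2^{i/2}/h_{k,i}=2^{3i/2}\gamma_k/\eps_k$ and $\sum_i2^{-i/4}<7$. So \eqref{e:diff} shows that $\G_k$ is a well-defined linear map, and that along every walk
\begin{equation}\label{e:Gprod}
\norm{\G_{k_1}\circ\dots\circ\G_{k_n}(I)}\le e^{2b}\prod_{j=1}^n\frac{C_1}{\eps_{k_j}},\qquad C_1\Let224e^{12}.
\end{equation}

For $R\succeq0$ and $u\ge0$ we also have
\begin{equation}\label{e:Gprops}
e^{uB_k^\top}\G_k(R)\,e^{uB_k}\preceq e^{4\gamma_ku}\G_k(R)\qquad\text{and}\qquad\G_k(R)\succeq R .
\end{equation}
The first inequality follows from $X_{k,i}(t)e^{uB_k}=X_{k,i}(t+u)$. For the second, omit the index $k$. The mean of $e^{tB}$ over $[0,h_i]$ tends to $I$ as $i\to\infty$. Telescoping these means gives
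\[
I=\frac1{h_0}\int_0^{h_0}X_0(t)\drv t-\sum_{i\ge1}\frac1{2h_i}\int_0^{h_i}X_i(t)\drv t .
\]
By the Cauchy--Schwarz inequality, $\sum_i2^{-i/2}<4$ and $\gamma h_i\le1$,
\[
\norm{R^{1/2}x}^2\le4\sum_{i\ge0}\frac{2^{i/2}}{h_i}\int_0^{h_i}\norm{R^{1/2}X_i(t)x}^2\drv t\le x^\top\G(R)x .
\]

\step6 \emph{The certificate.} We sum over walks, as is done in discrete time in \cite{PJ,LPJ}, with weights taken from the transition densities. Put
\[
\lambda_k\Let-2a_k-4\gamma_k,\qquad\mu_{k\ell}\Let\frac{2C_1}{\eps_k}\,\frac{\pi_k}{\rho_{k\ell}}\,e^{2\beta_{k\ell}},
\]
\[
P_k\Let\sum_{n\ge1}\ \sum_{k=k_1\to\dots\to k_n}\frac{\G_{k_1}\circ\dots\circ\G_{k_n}(I)}{\mu_{k_1k_2}\cdots\mu_{k_{n-1}k_n}} .
\]
The matrix $(\rho_{k\ell}/\pi_k)$ is stochastic. By \eqref{e:Gprod}, the terms with a given $n$ have total norm at most $2^{1-n}e^{2b_0}\max_\ell C_1/\eps_\ell$. So the series converges, and
\[
P_k=\G_k\Bigl(I+\sum_{\ell:(k,\ell)\in E}\mu_{k\ell}^{-1}P_\ell\Bigr).
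\]
Now \eqref{e:Gprops} gives $P_k\succeq I$, $P_\ell\preceq\mu_{k\ell}P_k$, and $e^{tA_k^\top}P_ke^{tA_k}\preceq e^{-\lambda_kt}P_k$. We have thus obtained a certificate. By \eqref{e:nearopt} and \eqref{e:gamma},
\begin{align*}
Q&\le2\val(a,\beta)+4\sum_k\eta_k\gamma_k+\nu\Bigl[\ln(2C_1)+H(\rho)+\sum_k\pi_k\ln\frac1{\eps_k}\Bigr]\\
&\le\overline\Lambda+\nu\Bigl[98+\ln(2C_1)+H(\rho)+\sum_k\pi_k\ln\frac1{\eps_k}\Bigr].
\end{align*}
Finally,
\[
\frac1{\eps_k}=\max\Bigl\{1,\frac{4L+2\nu}{\nu\ln\kappa_k}\Bigr\}\le4\Bigl(1+\frac L{\nu\ln\kappa_k}\Bigr),
\]
and $98+\ln(8C_1)<118$. This proves \eqref{e:upper}.
\end{proof}

\end{document}
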